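\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\EndPf}{\hfill$\square$\medskip}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Worst-Case Share-Size of Timed-Release Secret Sharing for General Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perfectly secure timed-release secret sharing (TR-SS) in which each of $\tau$ time-signals opens the same secret to an arbitrary access structure on $n$ participants. When $\tau$ is unrestricted, we show that the optimal worst-case ratio of share-size to secret-size, over all schemes, is exactly $(2^n-1)/n$. The lower bound is Csirmaz's argument. We meet it with a single sharing that serves every sequence of access structures, and we determine all achievable vectors of share-sizes. If each time-signal must work on its own and be no longer than the secret, the optimum is exactly $2^{n-1}$, whereas time-signals of $n^3$ symbols already allow $(1+o(1))2^n/n$.

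For fixed $\tau$ and large $n$, nested ideal access structures can force a ratio arbitrarily close to $\tau$. Thus timed-release security is not free of redundancy in general, even in the hybrid model of Watanabe and Shikata. Finally, for linear schemes and $1\le\tau\le 2^n$, we show that the worst-case total size of shares and time-signals is $\sqrt{\tau 2^n}$ bits, up to a factor polynomial in $n$.
\end{abstract}

\section{Introduction}
Secret sharing was introduced for thresholds by Shamir \cite{Sha79} and Blakley \cite{Bla79}, and was extended to general access structures in \cite{ISN87,BL88}. The worst-case share-size for general access structures is far from understood. Csirmaz \cite{Csi97} proved a lower bound of $\Omega(n/\log n)$ times the secret-size, which Williamson \cite{Wil26} recently raised to $\Omega(n)$. In the other direction, Nir \cite{Nir26} gave linear schemes with shares of $2^{\lceil n/2\rceil-1}+1$ symbols and non-linear schemes with shares of size $2^{0.496n+o(n)}$.

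In many uses of secret sharing, the coalitions that should have access change as time passes, while the shares cannot be replaced. One might expect this to make the problem harder still. We show that its worst case can be solved exactly.

\medskip\noindent
\textbf{Timed-Release Security.}
Timed-release cryptography goes back to \cite{May93,RSW96}, and its information-theoretic form to \cite{WSS12}. Watanabe and Shikata \cite{WS14} defined timed-release secret sharing (TR-SS). In their hybrid scheme, $k_2$ participants can always recover the secret, and $k_1\le k_2$ participants can do so once a time-server has broadcast a certain time-signal. They achieved this with shares no longer than the secret. They closed with the expectation that, for any access structure, timed-release security would likewise add nothing to the share-size.

Access structures activated by broadcast were studied earlier by Blundo et al.\ \cite{BCDV93}. Miller and Chou \cite{MC26} consider a growing access structure in a source model, with a new secret at each step. In evolving secret sharing \cite{KNY16} it is the set of participants that grows, and Mazor \cite{Maz23} observed that Csirmaz's bound becomes exponential there.

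\medskip\noindent
\textbf{Our Contribution.}
We consider a \textit{schedule} $(\Gamma_1,\dots,\Gamma_\tau)$ of access structures, where the time-signal of period $t$ opens the secret to the coalitions in $\Gamma_t$. Security is perfect throughout. In the first three items, sizes are relative to the secret-size and the lower bounds hold for all schemes, linear or not.

\textit{1) The exact optimum} (Theorems \ref{T:lower} and \ref{T:region}). Every schedule, of any length, can be realized with shares of size $(2^n-1)/n$ when the secret has $n$ symbols. The shares do not depend on the schedule. This size is necessary for every schedule that admits all non-empty coalitions one at a time. More generally, we find the whole region of share-sizes needed to serve all schedules whose minimal coalitions lie in a given downward closed family. The lower bound is Csirmaz's argument, with his auxiliary participants read as time-signals, in the spirit of \cite{Maz23}. What is new is that these inequalities are also sufficient. The classical constructions \cite{ISN87,BL88} give $2^{n-1}$.

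\textit{2) Short time-signals} (Theorems \ref{T:shortlower} and \ref{T:short}). If each time-signal must suffice without the earlier ones and has size $1$, the worst-case share-size is exactly $2^{n-1}$. Time-signals of size $n^3$ reduce it to $(1+o(1))2^n/n$.

\textit{3) The cost of $\tau$ periods} (Theorem \ref{T:ideal}). If all $\Gamma_t$ are ideal over a common field, separate sharings give share-size $\tau$. For fixed $\tau$ and $n\to\infty$ this is optimal, even for nested schedules. For the hybrid model of \cite{WS14} with two general ideal structures, the worst-case factor is therefore $2$. The expectation in \cite{WS14} holds for a single structure that always needs its time-signal, but it fails for hybrid schemes.

\textit{4) Linear schemes for every $\tau\le2^n$} (Theorems \ref{T:linlower} and \ref{T:linear}). Applying \cite{Nir26} in each period gives shares of order $\tau2^{n/2}$ symbols. We reduce this to $\sqrt{\tau}\,2^{n/2}$. The total bit-length of the shares and time-signals is then optimal among linear schemes, in the worst case over all (not necessarily nested) schedules, up to a factor $O(n^{5/4})$. The case $\tau=1$ is Nir's theorem, and we claim nothing new for it.

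\medskip\noindent
\textbf{An Application to Traditional Secret Sharing.}
Our second result shows that Csirmaz's lower bound is asymptotically exact for his own access structures, including the leading constant (Corollary \ref{C:csirmaz}). Hence no stronger proof technique can get more than a factor $1+o(1)$ beyond his bound from those structures.

\medskip\noindent
\textbf{Organization of this paper.}
Section \ref{S:general} gives the model and the exact optimum. Section \ref{S:short} deals with short time-signals, and Section \ref{S:bounded} with a bounded number of periods. In each of them, lower bounds precede constructions. Section \ref{S:concl} lists what remains open.

\medskip\noindent
\textbf{Notation.}
The set of participants is $\cP=\{P_1,\dots,P_n\}$. An \textit{access structure} is a family $\Gamma\subseteq2^{\cP}$, closed under supersets, with $\emptyset\notin\Gamma$ and $\cP\in\Gamma$. Its minimal sets form $\min\Gamma$, and $\langle\cA_1,\dots,\cA_t\rangle$ denotes the family of sets that contain some $\cA_j$. We call $\Gamma$ \textit{ideal} over $\F$ if it has a traditional perfect scheme in which the secret and each share are one element of $\F$. A \textit{symbol} is an element of $\F$, and $e_j$ is the unit vector with index $j$. Logarithms are binary.

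\section{TR-SS for General Access Structures}\label{S:general}

\subsection{The Model and Security Definition}
As in \cite{WS14}, the entities are a trusted initializer $TA$, a dealer $D$, a time-server $TS$ and the participants. A \textit{schedule} is a sequence $\mathbf{\Gamma}=(\Gamma_1,\dots,\Gamma_\tau)$ of access structures. It is \textit{nested} if $\Gamma_1\subseteq\dots\subseteq\Gamma_\tau$.

\begin{Definition}[$\mathbf{\Gamma}$-TR-SS]\label{D:model}
A TR-SS for a public schedule $\mathbf{\Gamma}$ has four phases, and all its variables take finitely many values.
\begin{enumerate}
\item[a)] \textit{Initialize.} $TA$ draws a secret-key $SK$ and gives it privately to $D$ and $TS$.
\item[b)] \textit{Share.} $D$ holds a secret $S$, independent of $SK$, with $H(S)>0$. From $S$, $SK$ and possibly private coins, $D$ computes shares $U_1,\dots,U_n$ and sends $U_i$ privately to $P_i$.
\item[c)] \textit{Extract.} In period $t$, $TS$ broadcasts a time-signal $TI^{(t)}$, which is a function of $SK$.
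\item[d)] \textit{Reconstruct.} Each $\cA\in\Gamma_t$ recovers $S$ from $TI^{(t)}$ and $U_\cA:=(U_i)_{P_i\in\cA}$. That is, $H(S\mid U_\cA,TI^{(t)})=0$.
\end{enumerate}
\end{Definition}

\begin{Definition}[Security]\label{D:sec}
A $\mathbf{\Gamma}$-TR-SS is \textit{secure} if, for every $\cB\subseteq\cP$,
\[
H\bigl(S\mid U_\cB,\,(TI^{(t)})_{t:\,\cB\notin\Gamma_t}\bigr)=H(S).
\]
\end{Definition}

Following \cite{WS14}, the coalition is given every time-signal, past or future, that is not meant to open the secret to it.

Put $\Lambda_t:=\Gamma_1\cup\dots\cup\Gamma_t$ and $T_t:=(TI^{(1)},\dots,TI^{(t)})$, with $\Lambda_0$ and $T_0$ empty. A secure scheme satisfies, for $0\le t\le\tau$,
\begin{equation}\label{E:weak}
H(S\mid U_\cA,T_t)=
\begin{cases}0&\text{if }\cA\in\Lambda_t,\\ H(S)&\text{if }\cA\notin\Lambda_t.\end{cases}
\end{equation}

\begin{Remark}\label{R:hybrid}
In a \textit{hybrid} scheme the schedule is nested and $\Gamma_1$ needs no time-signal, so secrecy is required only for $\cB\notin\Gamma_1$. The $(k_1,k_2,n)$-TR-SS of \cite{WS14} corresponds to $\tau=2$ with two threshold structures. A secure scheme for a nested schedule becomes hybrid if $SK$ is conditioned on a fixed value of $TI^{(1)}$, because Definition \ref{D:sec} already gives $TI^{(1)}$ to every $\cB\notin\Gamma_1$.

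In \cite{WS14}, $TA$ and $TS$ do not know the dealer's choices. This can be arranged here by public parameters, as it is there. Namely, $D$ generates the key of our scheme himself and publishes each time-signal under its own one-time pad, and $TS$ broadcasts the pads.

Theorem \ref{T:lower}(i) and Theorem \ref{T:ideal} use only (\ref{E:weak}) for $t\ge1$. They therefore also cover hybrid schemes, public parameters (counted as part of $TI^{(1)}$), time-signals that depend on the secret, and reconstruction from all past time-signals.
\end{Remark}

A \textit{complex} is a non-empty family $\Delta$ of non-empty subsets of $\cP$ that is closed under taking non-empty subsets. For $\cX\subseteq\cP$, let $\Delta[\cX]:=\{\cE\in\Delta\mid\cE\subseteq\cX\}$.

\begin{Definition}
A schedule is \textit{over $\Delta$} if $\min\Gamma_t\subseteq\Delta$ for all $t$. It is \textit{$\Delta$-exhaustive} if, in addition, $\tau=|\Delta|$ and $\Delta$ can be listed as $\cA_1,\dots,\cA_\tau$ so that $\cA_i\not\subseteq\cA_j$ for $i<j$ and $\Lambda_t=\langle\cA_1,\dots,\cA_t\rangle$ for all $t$.
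\end{Definition}

Exhaustive schedules always exist: list $\Delta$ by non-increasing size, and take either $\Gamma_t=\langle\cA_t\rangle$ or $\Gamma_t=\langle\cA_1,\dots,\cA_t\rangle$.

\subsection{Lower Bounds}
\begin{Theorem}\label{T:lower}
{\it Any secure TR-SS for a $\Delta$-exhaustive schedule satisfies, for all $\cX\subseteq\cP$ and all $t$,
\begin{align*}
(i)&\ H(U_\cX)\ge|\Delta[\cX]|\,H(S),\\
(ii)&\ H(TI^{(t)})\ge H(S),\qquad (iii)\ H(SK)\ge|\Delta|\,H(S).
\end{align*}}
\end{Theorem}
We use two lemmas. The first is the argument of \cite{Csi97} in our notation, and the second is that of \cite[Lemma 2]{WS14}.

\begin{Lemma}\label{L:csirmaz}
{\it If there are $m$ periods $t$ for which $\Lambda_t\setminus\Lambda_{t-1}$ contains a subset of $\cX$, then $H(U_\cX)\ge mH(S)$.}
\end{Lemma}
\textit{Proof.} Assume $m\ge1$, and let the periods be $t_1<\dots<t_m$. The function $\varphi(t):=H(U_\cX\mid S,T_t)$ is non-negative and non-increasing. By (\ref{E:weak}) for $\cA=\emptyset$, we have $H(S\mid T_t)=H(S)$. Since $\cX\in\Lambda_{t_1}$,
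\[
H(U_\cX)\ge H(U_\cX\mid T_{t_1})=\varphi(t_1)+H(S).
\]
Now let $t=t_j$ with $j\ge2$, and take $\cA\subseteq\cX$ in $\Lambda_t\setminus\Lambda_{t-1}$. Then
\begin{align*}
\varphi(t-1)-\varphi(t)&=I(U_\cX;TI^{(t)}\mid S,T_{t-1})\\
&\ge I(U_\cA;TI^{(t)}\mid S,T_{t-1})\\
&=I(U_\cA;S,TI^{(t)}\mid T_{t-1})\\
&\ge I(U_\cA;S\mid T_t)=H(S).
\end{align*}
The third line holds because $I(U_\cA;S\mid T_{t-1})=0$ by (\ref{E:weak}). Hence $\varphi(t_1)\ge(m-1)H(S)$. \EndPf

\begin{Lemma}\label{L:signal}
{\it If $\Lambda_t\ne\Lambda_{t-1}$, then $H(TI^{(t)}\mid T_{t-1})\ge H(S)$.}
\end{Lemma}
\textit{Proof.} Take $\cA\in\Lambda_t\setminus\Lambda_{t-1}$. The left side is at least $I(S;TI^{(t)}\mid U_\cA,T_{t-1})$, which is $H(S)$ by (\ref{E:weak}). \EndPf

\noindent
\textit{Proof of Theorem \ref{T:lower}:} We have $\cA_t\in\Lambda_t\setminus\Lambda_{t-1}$ for every $t$. Thus Lemma \ref{L:csirmaz} gives (i). Lemma \ref{L:signal} gives (ii), and also $H(SK)\ge H(T_\tau)\ge\tau H(S)$. \EndPf

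\begin{Remark}\label{R:weighted}
The individual structures may be very simple. Give $P_i$ the weight $2^{i-1}$, and let $\Gamma_t$ consist of the sets of weight at least $\theta=2^n-t$, for $1\le t<2^n$. This nested schedule is exhaustive for the complex of all non-empty sets. Let $W(\theta')$ be the condition that the members among $P_1,\dots,P_{n-1}$ weigh at least $\theta'$. Then $\Gamma_t$ is described by $P_n\wedge W(\theta-2^{n-1})$, by $P_n$, or by $P_n\vee W(\theta)$, according as $\theta$ is greater than, equal to, or less than $2^{n-1}$. By induction $\Gamma_t$ has a read-once formula, so it is ideal over every field \cite{BL88}. Nevertheless, lowering the threshold step by step forces some share of size at least $(2^n-1)H(S)/n$.
\end{Remark}

\subsection{Direct Construction}\label{S:direct}
We show that the inequalities (i) are the only constraints on the individual share-sizes.

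\begin{Theorem}\label{T:region}
{\it Let $\Delta$ be a complex and let $x_1,\dots,x_n$ be non-negative rationals. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_{P_i\in\cX}x_i\ge|\Delta[\cX]|$ for all $\cX\subseteq\cP$.
\item[(b)] Every schedule over $\Delta$ has a secure TR-SS with $H(U_i)\le x_iH(S)$ for all $i$.
\item[(c)] Some $\Delta$-exhaustive schedule has such a TR-SS.
\end{enumerate}
In (b), the secret may be uniform on $\F^m$, for any $q$ and any $m\ge1$ such that all $mx_i$ are integers. The secret-key and the shares can be generated without knowing the schedule or its length.}
\end{Theorem}

We first describe a template that is used again in the later sections. It adapts the description of span programs by positive and negative witnesses \cite{KW93,Gal01}.

A \textit{witness system} for $\mathbf{\Gamma}$ consists of a finite index set $\cI$, subsets $\cI_1,\dots,\cI_n\subseteq\cI$, and vectors $v_\cB,\kappa_{t,\cA}\in\F^{\cI}$ for all $\cB\subseteq\cP$, all $t$ and all $\cA\in\min\Gamma_t$. We say that $P_i$ \textit{holds} the indices in $\cI_i$, and we require the following.
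\begin{enumerate}
\item[(W1)] $\kappa_{t,\cA}$ is supported on indices held by members of $\cA$.
\item[(W2)] $v_\cB$ is zero on every index held by a member of $\cB$.
\item[(W3)] $\kappa_{t,\cA}\cdot v_\cB=1$ whenever $\cB\notin\Gamma_t$.
\end{enumerate}
Let $w_t$ be the rank of $\{\kappa_{t,\cA}\mid\cA\in\min\Gamma_t\}$. The system defines a scheme for a secret $s\in\F$.
\begin{enumerate}
\item[a)] \textit{Initialize.} The secret-key is a uniform vector $\rho\in\F^{\cI}$.
\item[b)] \textit{Share.} $D$ computes $r:=\rho+s\,v_\emptyset$ and gives $P_i$ the coordinates of $r$ in $\cI_i$.
\item[c)] \textit{Extract.} In period $t$, $TS$ broadcasts $\kappa_{t,\cA}\cdot\rho$ for $w_t$ linearly independent vectors $\kappa_{t,\cA}$. This determines $\kappa_{t,\cA}\cdot\rho$ for all $\cA\in\min\Gamma_t$.
\item[d)] \textit{Reconstruct.} A coalition containing $\cA\in\min\Gamma_t$ outputs $\kappa_{t,\cA}\cdot r-\kappa_{t,\cA}\cdot\rho$.
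\end{enumerate}

\begin{Lemma}\label{L:template}
{\it This is a secure $\mathbf{\Gamma}$-TR-SS. The share of $P_i$ has $|\cI_i|$ symbols, the $t$-th time-signal has $w_t$ symbols, and the secret-key has $|\cI|$ symbols.}
\end{Lemma}
\textit{Proof.} By (W1), $\cA$ can compute $\kappa_{t,\cA}\cdot r$. The output is $s\,(\kappa_{t,\cA}\cdot v_\emptyset)$, which is $s$ by (W3) since $\emptyset\notin\Gamma_t$.

For security, fix $\cB$ and $\delta\in\F$, and consider the substitution
\[
s\mapsto s+\delta,\qquad\rho\mapsto\rho+\delta(v_\cB-v_\emptyset).
\]
It preserves the distribution of $\rho$. It changes $r$ by $\delta v_\cB$, so by (W2) the shares of $\cB$ are unchanged. If $\cB\notin\Gamma_t$, it changes $\kappa_{t,\cA}\cdot\rho$ by $\delta(1-1)=0$. Hence the view of $\cB$ in Definition \ref{D:sec} has the same distribution for $s$ as for $s+\delta$. \EndPf

Sharing the secret additively within each $\cE\in\Delta$ would cost $|\cE|$ symbols for that set. By inclusion-exclusion one symbol is enough, and any member of $\cE$ may keep it. An \textit{owner map} is a function $o:\Delta\to\cP$ with $o(\cE)\in\cE$ for all $\cE$.

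\begin{Lemma}\label{L:ie}
{\it For any owner map $o$, every schedule over $\Delta$ has a witness system with $\cI=\Delta$ and $\cI_i=o^{-1}(P_i)$, in which the vectors $v_\cB$ do not depend on the schedule.}
\end{Lemma}
\textit{Proof.} Put
\[
\kappa_{t,\cA}:=\sum_{\emptyset\ne\cE\subseteq\cA}e_\cE,\qquad
v_\cB:=\sum_{\cE\in\Delta,\ \cE\cap\cB=\emptyset}(-1)^{|\cE|+1}e_\cE.
\]
The first sum is well defined because $\cA\in\Delta$. If $\cE\subseteq\cA$ then $o(\cE)\in\cA$, which gives (W1). If $\cE\cap\cB=\emptyset$ then $o(\cE)\notin\cB$, which gives (W2). For any non-empty finite set $\cY$,
\begin{equation}\label{E:ie}
\sum_{\emptyset\ne\cE\subseteq\cY}(-1)^{|\cE|+1}=1.
\end{equation}
If $\cA\in\min\Gamma_t$ and $\cB\notin\Gamma_t$, then $\cY:=\cA\setminus\cB$ is non-empty, and $\kappa_{t,\cA}\cdot v_\cB$ is the left side of (\ref{E:ie}). This gives (W3). \EndPf

\begin{Lemma}\label{L:hall}
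{\it Suppose that (a) holds and all $mx_i$ are integers. Then there are owner maps $o_1,\dots,o_m$ with $\sum_{j}|o_j^{-1}(P_i)|\le mx_i$ for all $i$.}
\end{Lemma}
\textit{Proof.} Form a bipartite graph with $m$ copies of each $\cE\in\Delta$ on one side and $mx_i$ slots for each $P_i$ on the other. Join each copy of $\cE$ to all slots of the members of $\cE$. A collection of copies whose union is $\cX$ has at most $m|\Delta[\cX]|$ elements and exactly $m\sum_{P_i\in\cX}x_i$ neighbors. By (a) and Hall's theorem, some matching covers all copies. Let $o_j(\cE)$ be the participant whose slot is matched to the $j$-th copy of $\cE$. \EndPf

\noindent
\textit{Proof of Theorem \ref{T:region}:} Assume (a). Share the $m$ symbols of the secret independently, the $j$-th by Lemmas \ref{L:template} and \ref{L:ie} with the map $o_j$ of Lemma \ref{L:hall}. Then $P_i$ receives at most $mx_i$ symbols, and the first two phases do not use the schedule. This proves (b) and the last two statements. Clearly (b) implies (c). Finally, (c) implies (a) by Theorem \ref{T:lower}(i), since $H(U_\cX)\le\sum_{P_i\in\cX}H(U_i)$. \EndPf

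\begin{Corollary}\label{C:exact}
{\it Let $1\le d\le n$, and consider all schedules, of any length, whose minimal sets have at most $d$ members. The optimal value of $\max_iH(U_i)/H(S)$ for the worst such schedule is exactly
\[
\frac1n\sum_{j=1}^d\binom nj .
\]
For arbitrary schedules it is $(2^n-1)/n$. For a uniform one-bit secret and arbitrary schedules, binary shares of length $\lceil(2^n-1)/n\rceil$ are sufficient and, in the worst case, necessary.}
\end{Corollary}
\textit{Proof.} Let $\Delta$ consist of the non-empty sets of size at most $d$. For $|\cX|=k\ge1$,
\[
\frac{|\Delta[\cX]|}{k}=\sum_{j=1}^d\frac1j\binom{k-1}{j-1},
\]
which is non-decreasing in $k$. Hence a constant vector satisfies (a) exactly when its value is at least $|\Delta|/n$. For the last statement take $d=n$, $q=2$ and $m=1$. \EndPf

\begin{Remark}
For an exhaustive schedule with $\Gamma_t=\langle\cA_t\rangle$, the construction has $\sum_iH(U_i)=H(SK)=|\Delta|H(S)$ and $H(TI^{(t)})=H(S)$. It is thus optimal in total share-size, time-signal size and key size at once.
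\end{Remark}

\section{TR-SS with Short Time-Signals}\label{S:short}
In Section \ref{S:direct}, a time-signal has one symbol for each minimal set of $\Gamma_t$, so it may be exponentially long. We now ask what it costs to shorten it.

\subsection{Lower Bound}
The next bound relies on the requirement in Definition \ref{D:model} that reconstruction use the current time-signal only.

\begin{Theorem}\label{T:shortlower}
{\it There is a nested schedule with $\tau=2^{n-1}$ such that any secure TR-SS for it with $H(TI^{(t)})\le wH(S)$ for all $t$ has
\[
H(U_1)\ge(2-w)\,2^{n-1}H(S).
\]}
\end{Theorem}
\textit{Proof.} Let $\cA_1:=\{P_1\}$, and let $\cA_2,\dots,\cA_\tau$ list the non-empty subsets of $\cP\setminus\{P_1\}$ by non-increasing size. Put $\Gamma_t:=\langle\cA_1,\dots,\cA_t\rangle$. This schedule is strictly increasing, so Lemma \ref{L:signal} gives $H(T_\tau\mid S)=H(T_\tau)\ge\tau H(S)$.

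The share $U_1$ is independent of $S$, and it determines $S$ together with any one time-signal. Hence $I(S;TI^{(t)}\mid U_1)=H(S)$, and
\begin{align*}
H(TI^{(t)}\mid S,U_1)&=H(TI^{(t)}\mid U_1)-H(S)\\
&\le(w-1)H(S).
\end{align*}
It follows that
\begin{align*}
H(U_1)&\ge H(T_\tau\mid S)-H(T_\tau\mid S,U_1)\\
&\ge\tau H(S)-\tau(w-1)H(S),
\end{align*}
as required. \EndPf

\subsection{Construction}
\begin{Theorem}\label{T:short}
{\it Over any finite field, every schedule has secure TR-SS for a one-symbol secret with each of the following parameters:
\begin{enumerate}
\item[(i)] time-signals of one symbol and shares of $2^{n-1}$ symbols;
\item[(ii)] for sufficiently large $n$, time-signals of at most $n^3$ symbols and shares of at most $\bigl(1+O(\frac{\log n}{n})\bigr)2^n/n$ symbols.
\end{enumerate}
In both cases the secret-key and the shares do not depend on the schedule.}
\end{Theorem}
In the worst case, (i) is optimal by Theorem \ref{T:shortlower} with $w=1$, and the share-size in (ii) is asymptotically optimal by Corollary \ref{C:exact}.

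\subsubsection{Naive Construction}
Part (i) is the replicated scheme of \cite{ISN87}, with one piece for every subset. Let $\cI:=2^{\cP}$, and let $P_i$ hold the sets $\beta$ with $P_i\notin\beta$. Put $v_\cB:=e_\cB$ and $\kappa_{t,\cA}:=\sum_{\beta\notin\Gamma_t}e_\beta$. A set $\cA\in\Gamma_t$ is not contained in any $\beta\notin\Gamma_t$, so (W1) holds. Conditions (W2) and (W3) are immediate, and $w_t=1$. Lemma \ref{L:template} proves (i).

\subsubsection{Asymptotically Optimal Construction}
For (ii), we use inclusion-exclusion inside a block of logarithmic size and replication outside it. With a single block, almost all of the load would fall on its members. We therefore use many blocks, and let each protect the secret against its own portion of the coalitions.

Let $\ell:=\lceil2\log n\rceil$ and $m:=\lfloor n/\ell\rfloor-1$, with $n$ large enough that $m\ge1$. Partition $\cP$ into blocks $\cL_1,\dots,\cL_m$ of size $\ell$ and a remainder $\cC$, so that $\ell\le|\cC|<2\ell$. Choose $\gamma:2^{\cC}\to\{1,\dots,m\}$ with all fibers of size at most $\lceil2^{|\cC|}/m\rceil$, and put
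\[
\cD_g:=\{\beta\subseteq\cP\setminus\cL_g\mid\gamma(\beta\cap\cC)=g\}.
\]
Since $2^{|\cC|}\ge n^2$,
\begin{equation}\label{E:D}
\sum_g|\cD_g|=2^{n-\ell},\qquad|\cD_g|\le\Bigl(1+\frac1n\Bigr)\frac{2^{n-\ell}}m.
\end{equation}
By Lemma \ref{L:hall} and the proof of Corollary \ref{C:exact}, the non-empty subsets of $\cL_g$ have an owner map $o_g$ under which each member owns at most $\lceil(2^\ell-1)/\ell\rceil\le(1+1/n)2^\ell/\ell$ sets.

The indices are the triples $(g,\cE,\beta)$ with $\cE\subseteq\cL_g$ and $\beta\in\cD_g$. If $\cE\ne\emptyset$, the index is held by $o_g(\cE)$ alone. If $\cE=\emptyset$, it is held by every participant outside $\cL_g\cup\beta$. For $\alpha\subseteq\cL_g$, define
\[
\lambda_{t,g,\alpha}:=\sum_{\substack{\beta\in\cD_g\\ \alpha\cup\beta\notin\Gamma_t}}e_{(g,\emptyset,\beta)}
+\sum_{\substack{\beta\in\cD_g\\ \alpha\cup\beta\in\Gamma_t}}\ \sum_{\emptyset\ne\cE\subseteq\alpha}e_{(g,\cE,\beta)},
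\]
and let $\kappa_{t,\cA}:=\sum_{g=1}^m\lambda_{t,g,\cA\cap\cL_g}$. For $\cB\subseteq\cP$, let $h:=\gamma(\cB\cap\cC)$ and $\beta_0:=\cB\setminus\cL_h$, so that $\beta_0\in\cD_h$. Define
\[
v_\cB:=e_{(h,\emptyset,\beta_0)}+\sum_{\emptyset\ne\cE\subseteq\cL_h\setminus\cB}(-1)^{|\cE|+1}e_{(h,\cE,\beta_0)}.
\]

\noindent
\textit{Proof of Theorem \ref{T:short}(ii):} For (W1), fix $g$ and let $\alpha=\cA\cap\cL_g$. An index with $\emptyset\ne\cE\subseteq\alpha$ is held by a member of $\alpha$. If $\alpha\cup\beta\notin\Gamma_t$, then $\cA\not\subseteq\alpha\cup\beta$. So some member of $\cA$ lies outside $\cL_g\cup\beta$ and holds $(g,\emptyset,\beta)$.

For (W2), we have $\cB\subseteq\cL_h\cup\beta_0$, so no member of $\cB$ holds $(h,\emptyset,\beta_0)$. Every other index in the support of $v_\cB$ is held by a single member of $\cL_h\setminus\cB$.

For (W3), let $\cB\notin\Gamma_t$ and $\alpha=\cA\cap\cL_h$. Only indices of the form $(h,\cE,\beta_0)$ contribute to $\kappa_{t,\cA}\cdot v_\cB$. If $\alpha\cup\beta_0\notin\Gamma_t$, the only contribution is $1$, from $\cE=\emptyset$. If $\alpha\cup\beta_0\in\Gamma_t$, then $\alpha\not\subseteq\cB$, because $\beta_0\subseteq\cB$ and $\cB\notin\Gamma_t$. The product is then $1$ by (\ref{E:ie}) with $\cY=\alpha\setminus\cB$.

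For fixed $t$, all $\kappa_{t,\cA}$ lie in the span of the vectors $\lambda_{t,g,\alpha}$. Hence $w_t\le m2^\ell\le(n/\ell)\cdot2n^2\le n^3$. By (\ref{E:D}), the number of indices held by a participant is at most
\[
\Bigl(1+\frac1n\Bigr)^2\frac{2^n}{m\ell}+2^{n-\ell}
\le\Bigl(1+\frac1n\Bigr)^2\frac{2^n}{n-2\ell}+\frac{2^n}{n^2}.
\]
Neither the sets $\cI_i$ nor $v_\emptyset$ depend on the schedule. Lemma \ref{L:template} completes the proof. \EndPf

We now apply this to traditional secret sharing. Let $\tau=2^n-1$, and list the non-empty subsets of $\cP$ as $\cA_1,\dots,\cA_\tau$ with $\cA_i\not\subseteq\cA_j$ for $i<j$. Csirmaz's access structure \cite{Csi97} has the participants $\cP\cup\{b_1,\dots,b_{\tau-1}\}$ and the minimal sets $\cA_t\cup\{b_1,\dots,b_{t-1}\}$, $1\le t\le\tau$. He proved that its information ratio, the infimum over perfect schemes of the largest share entropy divided by $H(S)$, is at least $(2^n-1)/n$.

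\begin{Corollary}\label{C:csirmaz}
{\it For every such listing, the information ratio of Csirmaz's access structure is $(1+o(1))2^n/n$ as $n\to\infty$.}
\end{Corollary}
\textit{Proof.} The dual $\Gamma^*$ of $\Gamma$ consists of the sets whose complements are not in $\Gamma$. A linear scheme for $\Gamma^*$ with a one-symbol secret yields one for $\Gamma$ in which no share is longer \cite{JM94}. It is therefore enough to realize the dual by a linear scheme.

Let $\Sigma_t:=\langle\cA_1,\dots,\cA_t\rangle$. Consider a set $\cY\cup\cE$ with $\cY\subseteq\cP$ and $\cE\subseteq\{b_1,\dots,b_{\tau-1}\}$. Since the $\Sigma_t$ are nested, this set is authorized exactly when $\cY\ne\emptyset$ and $\cY\in\Sigma_t$ for every $t<\tau$ with $b_t\notin\cE$. So it is authorized in the dual exactly when $\cY=\cP$, or $\cY\in\Sigma_t^*$ for some $b_t\in\cE$.

Apply Theorem \ref{T:short}(ii) to the schedule $(\Sigma_1^*,\dots,\Sigma_{\tau-1}^*)$, and give $TI^{(t)}$ to $b_t$ as a share. Add an independent additive sharing of the secret among $\cP$. By Definitions \ref{D:model} and \ref{D:sec}, this linear scheme realizes the dual. Its shares have at most $\max\{n^3,(1+o(1))2^n/n\}$ symbols. \EndPf

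\section{TR-SS with a Bounded Number of Periods}\label{S:bounded}
The hard schedules above have exponentially many periods. We now study how the cost depends on $\tau$.

\subsection{Lower Bounds}
\begin{Theorem}\label{T:ideal}
{\it Let $\tau\ge2$ and $G\ge1$ be integers, and let $n=(\tau-1)(G+1)+1$. There is a nested schedule of $\tau$ access structures on $n$ participants, each ideal over every $\F$ with $q>n$, for which any secure TR-SS, and any hybrid one, has
\[
\max_iH(U_i)\ge\frac{G}{G+\tau-1}\,\tau H(S).
\]}
\end{Theorem}
The closest earlier result is \cite[Theorem 2]{Wil26}. If its helpers are read as time-signals, it gives the ratio $(\tau+1)/2$ for a non-nested schedule of $\tau\ge3$ ideal structures on $2\tau$ participants. Theorem \ref{T:ideal} needs more participants, but it reaches the optimal value $\tau$ as $G\to\infty$ and applies to nested schedules.

By \cite{WS14}, a time-signal can lower a threshold at no cost in share-size. The idea is to hide a \textit{rising} threshold inside a nested schedule. Split $\cP$ into $\cC=\{c_1,\dots,c_{\tau-1}\}$ and a set $\cX$ of size $m:=(\tau-1)G+1$. Put $k_t:=(t-1)G+1$, and let $\chi_t(\cA)$ be $1$ if $|\cA\cap\cX|\ge k_t$ and $0$ otherwise. Define
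\[
\Gamma_t:=\{\cA\subseteq\cP\mid|\cA\cap\cC|+\chi_t(\cA)\ge\tau-t+1\}.
\]
Every $\cA\in\Gamma_t$ has $|\cA\cap\cC|\ge\tau-t$, so $\Gamma_t\subseteq\Gamma_{t+1}$. To realize $\Gamma_t$ ideally, take Shamir's $(\tau-t+1,\tau)$ scheme, give $\tau-1$ of the shares to $\cC$, and share the last one among $\cX$ with threshold $k_t$.

Let $\cC_t:=\{c_t,\dots,c_{\tau-1}\}$, so that $\cC_\tau=\emptyset$, and let $Z_t:=(T_t,U_{\cC_t})$. By (\ref{E:weak}), for $\cY\subseteq\cX$,
\begin{equation}\label{E:thr}
H(S\mid U_\cY,Z_t)=\begin{cases}0&\text{if }|\cY|\ge k_t,\\H(S)&\text{otherwise.}\end{cases}
\end{equation}
Given an ordering of $\cX$, let $V_1,\dots,V_m$ be the shares of $\cX$ in that order, and let $V_{<a}:=(V_1,\dots,V_{a-1})$. As in Han's inequalities \cite{Han78}, we average over all $m!$ orderings, and denote this by $\operatorname{Av}$. Put
\[
d_t(a):=\operatorname{Av}H(V_a\mid V_{<a},Z_t)\quad(1\le a\le m),
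\]
and $d_t(m+1):=0$. Let $\sigma:=\max_iH(U_i)$.

\begin{Lemma}\label{L:kink}
{\it The function $d_t$ is non-increasing, and $d_t(k_t)\ge d_t(k_t+1)+H(S)$.}
\end{Lemma}
\textit{Proof.} For $a<m$, exchanging positions $a$ and $a+1$ shows that $d_t(a)=\operatorname{Av}H(V_{a+1}\mid V_{<a},Z_t)$. Hence
\[
d_t(a)-d_t(a+1)=\operatorname{Av}I(V_a;V_{a+1}\mid V_{<a},Z_t)\ge0.
\]
Let $a=k_t<m$. By (\ref{E:thr}), each of $V_a$ and $V_{a+1}$ determines $S$ given $(V_{<a},Z_t)$. So the mutual information is at least $H(S\mid V_{<a},Z_t)=H(S)$. If $k_t=m$, then (\ref{E:thr}) gives $H(V_m\mid V_{<m},Z_t)\ge H(S)$ directly. \EndPf

\begin{Lemma}\label{L:step}
{\it For $t<\tau$, we have $\sum_{a=k_t+1}^{k_{t+1}}\bigl(d_{t+1}(a)-d_t(a)\bigr)\le\sigma$.}
\end{Lemma}
\textit{Proof.} Let $Z:=(T_t,U_{\cC_{t+1}})$, and let $U$ be the share of $c_t$. Then $Z_t$ amounts to $(Z,U)$, and $Z_{t+1}$ to $(Z,TI^{(t+1)})$. For each ordering,
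\begin{align*}
&H(V_a\mid V_{<a},Z_{t+1})-H(V_a\mid V_{<a},Z_t)\\
&\quad\le H(V_a\mid V_{<a},Z)-H(V_a\mid V_{<a},Z,U)\\
&\quad=I(V_a;U\mid V_{<a},Z).
\end{align*}
The last terms are non-negative, and their sum over all $a$ is $I(U_\cX;U\mid Z)\le\sigma$. \EndPf

\noindent
\textit{Proof of Theorem \ref{T:ideal}:} The sum in Lemma \ref{L:step} has $G$ terms. By Lemma \ref{L:kink}, each is at least $d_{t+1}(k_{t+1})-d_t(k_t)+H(S)$. Thus
\[
d_t(k_t)\ge d_{t+1}(k_{t+1})+H(S)-\sigma/G.
\]
Since $d_\tau(k_\tau)\ge H(S)$, we obtain $\sigma\ge d_1(k_1)\ge\tau H(S)-(\tau-1)\sigma/G$. Solving for $\sigma$ gives the claim. \EndPf

For example, let $\tau=2$. Before the time-signal, the secret is open to $c_1$ together with any member of $\cX$. After it, the secret is open to $c_1$ alone and to the whole of $\cX$. Some share then has size at least $2G/(G+1)$ times that of the secret, which is $4/3$ already for four participants.

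Next we turn to arbitrary structures and linear schemes. A TR-SS is \textit{linear} if, for some $q$, the secret is a uniform vector over $\F$, and each share and time-signal is a list of linear forms in the secret and in independent uniform symbols. If there are $M$ forms in all, its \textit{total size} is $M\log q$ bits. The following is the standard counting argument for span programs (see \cite{BGW99}), applied to schedules.

\begin{Theorem}\label{T:linlower}
{\it Let $N:=\binom n{\lfloor n/2\rfloor}$. For all sufficiently large $n$ and all $\tau\ge1$, there is a schedule of length $\tau$ for which every secure linear TR-SS, over any finite field, has total size greater than $\frac12\sqrt{\tau N}=\Omega(\sqrt{\tau2^n}/n^{1/4})$ bits.}
\end{Theorem}
\textit{Proof.} Let $s_1$ be the first coordinate of the secret. In a secure linear scheme, $\cA\in\Gamma_t$ if and only if $s_1$ lies in the span of the forms in $U_\cA$ and $TI^{(t)}$. The $M$ forms and $s_1$ span a space of dimension at most $M+1$. Choose a basis of it that begins with $s_1$. The schedule is then determined by $q$, by the numbers of forms in the $n$ shares and $\tau$ time-signals, and by an $M\times(M+1)$ matrix over $\F$.

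If $M\log q\le b$, these data can be chosen in at most $2^b$, $2^{b+n+\tau}$ and $2^{b(b+1)}$ ways, respectively. So at most $2^{b^2+3b+n+\tau}$ schedules are realized. For $b=\frac12\sqrt{\tau N}$ and large $n$, this is at most $2^{\tau N/2}$ for every $\tau\ge1$.

On the other hand, there are $2^{\tau N}$ schedules in which each $\Gamma_t$ consists of all sets of size greater than $\lfloor n/2\rfloor$ and an arbitrary family of sets of size $\lfloor n/2\rfloor$. \EndPf

\subsection{Construction}
\subsubsection{Naive Construction}
Suppose that each $\Gamma_t$ has a traditional perfect scheme for secrets in $\F$. Let the secret-key consist of independent uniform symbols $z_1,\dots,z_\tau$, and let $z_t$ be the $t$-th time-signal. The dealer shares each $s+z_t$ independently under $\Gamma_t$.

Correctness is clear. If $\cB\notin\Gamma_t$, then $\cB$ learns nothing from the $t$-th sharing. If $\cB\in\Gamma_t$, then $\cB$ is not given $z_t$, which masks $s$. The $\tau$ parts are independent given $s$, so the scheme is secure.

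For $\tau=1$ there is no redundancy in the shares. For ideal structures each share has $\tau$ symbols, and by Theorem \ref{T:ideal} no smaller ratio works for all $n$.

\subsubsection{Nearly Optimal Linear Construction}
For the hardest structures, in contrast, the periods can have a large part of the sharing in common.

\begin{Theorem}\label{T:linear}
{\it Let $1\le\tau\le2^n$. Over any finite field, every schedule of length $\tau$ has a secure linear TR-SS for a one-symbol secret with shares of at most $\sqrt{\tau2^n}$ symbols and time-signals of at most $\sqrt{2^n/\tau}$ symbols. For $q=2$, its total size is at most $(n+1)\sqrt{\tau2^n}$ bits.}
\end{Theorem}
For $\tau=1$ this is, up to a constant factor, the bound of Nir \cite{Nir26}. To gain the factor $\sqrt\tau$, we split the participants unevenly and use the pieces of the larger side in all periods.

\medskip\noindent
\textit{Proof.} Let $\ell:=\lfloor(n-\log\tau)/2\rfloor$, so that $2^\ell\le\sqrt{2^n/\tau}<2^{\ell+1}$. Split $\cP$ into a set $\cL$ of size $\ell$ and its complement $\cR$. There are two kinds of indices. Each $\beta\subseteq\cR$ is an index, held by all members of $\cR\setminus\beta$. Each triple $(t,\alpha,P)$ with $1\le t\le\tau$ and $P\in\alpha\subseteq\cL$ is an index, held by $P$. For $\cA\in\min\Gamma_t$ and $\alpha=\cA\cap\cL$, put
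\[
\kappa_{t,\cA}:=\sum_{\beta\subseteq\cR,\ \alpha\cup\beta\notin\Gamma_t}e_\beta+\sum_{P\in\alpha}e_{(t,\alpha,P)}.
\]
If $\alpha\cup\beta\notin\Gamma_t$, then $\cA\cap\cR\not\subseteq\beta$. Hence (W1) holds.

Fix $\cB$ and let $\beta_0:=\cB\cap\cR$. Call a pair $(t,\alpha)$ \textit{active} if $\cB\notin\Gamma_t$ and $\alpha\cup\beta_0\in\Gamma_t$. For an active pair we have $\alpha\not\subseteq\cB$, so we can choose $P_{t,\alpha}\in\alpha\setminus\cB$. Put
\[
v_\cB:=e_{\beta_0}+\sum_{(t,\alpha)\ \mathrm{active}}e_{(t,\alpha,P_{t,\alpha})}.
\]
No member of $\cB$ holds any of these indices, so (W2) holds. Now let $\cB\notin\Gamma_t$. In $\kappa_{t,\cA}\cdot v_\cB$, the indices of the first kind contribute $1$ if $\alpha\cup\beta_0\notin\Gamma_t$, and $0$ otherwise. Those of the second kind contribute $1$ if $\alpha\cup\beta_0\in\Gamma_t$, and $0$ otherwise. This proves (W3).

A member of $\cR$ holds $2^{n-\ell-1}$ indices, and a member of $\cL$ holds $\tau2^{\ell-1}$. Both numbers are at most $\sqrt{\tau2^n}$. Since $\kappa_{t,\cA}$ depends only on $t$ and $\alpha$, we have $w_t\le2^\ell$, and the time-signals together have at most $\sqrt{\tau2^n}$ symbols. Lemma \ref{L:template} completes the proof. \EndPf

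\section{Concluding Remarks}\label{S:concl}
We determined the worst-case share-size of perfect TR-SS for general access structures when the number of periods is unrestricted. It is $(2^n-1)/n$ times the secret-size, and $2^{n-1}$ times when each time-signal works on its own and is as short as the secret. We also showed that $\tau$ ideal structures can cost a factor arbitrarily close to $\tau$, and that linear schemes for $\tau\le2^n$ arbitrary structures have worst-case total size $\sqrt{\tau2^n}$ up to a factor polynomial in $n$.

Three questions are left open. First, we do not determine the optimum over non-linear schemes for a given $\tau<2^n-1$; for $\tau=1$ this is the traditional problem. Second, Theorem \ref{T:linlower} counts the time-signals and uses non-nested schedules, and we do not know whether a comparable bound holds for the shares alone or for nested schedules. Third, the exact trade-off between shares and time-signals is unknown for time-signal sizes between $1$ and $n^3$.

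\end{document}
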